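# SEPARABLE REDUCTION OF FRÉCHET SUBDIFFERENTIALS BY LINEAR EXTENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Ioffe proved that, in any real Banach space, the existence of a Fréchet subgradient subject to prescribed norm estimates is separably reducible by a rich family. We give a short self-contained proof of their theorem, based on distance functions and one application of Tychonoff's theorem. It yields more. Given countably many functions and finitely many bounded operators, each member of a suitable rich family admits a linear extension operator that carries subgradients to subgradients and preserves exactly the norms occurring in the theorem. Neither the Asplund property nor lower semicontinuity is assumed.

*Key words and phrases.* Separable reduction, rich family, Fréchet subdifferential, Hahn–Banach extension operator.

## 1. Prologue

A separable reduction replaces a question about a Banach space by the same question about well chosen separable subspaces. For Fréchet subdifferentials, restricting a subgradient to a subspace is trivial. The difficulty is to go back.

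All Banach spaces below are real, and subspaces are closed and linear. We use the usual local definition of the *Fréchet subdifferential* of $f:X\to(-\infty,+\infty]$. Thus $x^*\in\partial_Ff(x)$ means that $x^*\in X^*$, that $f(x)<+\infty$, and that for every $\varepsilon>0$ there is $\delta>0$ with

$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad\text{whenever }\|h\|<\delta .$$

Let us warm up with a case in which going back is easy. Suppose that $\pi$ is a linear projection of $X$ onto $Y$ with $\|\pi\|\le1$ and $f\circ\pi\le f$. If $x\in Y$ and $y^*\in\partial_F(f|_Y)(x)$, then for every $\varepsilon>0$ and all sufficiently small $h\in X$,

$$f(x+h)\ge f(x+\pi h)\ge f(x)+\langle y^*,\pi h\rangle-\varepsilon\|h\|.$$

So $y^*\circ\pi\in\partial_Ff(x)$, and this functional has the same norm as $y^*$.

Such a projection is too much to ask for: if $f=-\|\cdot\|$, it exists only for $Y=X$. However, the computation looks at only finitely many vectors at a time. We shall see that a net of mappings, each imitating $\pi$ on a finite set, serves equally well, and that subspaces admitting such a net are abundant in the following sense.

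**Definition 1.1** ([Borwein-Moors00]). Let $\mathcal S(Z)$ be the family of separable subspaces of a Banach space $Z$. A family $\mathcal R\subset\mathcal S(Z)$ is *rich* if it is

1. *cofinal*: each member of $\mathcal S(Z)$ lies in some member of $\mathcal R$; and
2. *$\sigma$-complete*: $\overline{\bigcup_l V_l}\in\mathcal R$ for each increasing sequence $(V_l)$ in $\mathcal R$.

Our target is the main theorem of Fabian and Ioffe [Fabian-Ioffe16, Theorem 4.1], restated below as Corollary 4.2. Their proof belongs to the line of [Preiss84], [Fabian-Zhivkov85], [Penot10], [Ioffe11] and [Fabian-Ioffe13]. It first uses convex duality to express the existence of the subgradient by inequalities in the primal space. It then shows that the resulting multiparameter infima are separably determined. Cúth and Fabian [Cúth-Fabian16] avoided the primal translation and obtained exact results. Their argument is restricted to Asplund spaces and rests on a structural theorem for that class. The proof given here needs neither the translation nor the structural theorem.

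Our tools have a long history. Obtaining an operator as a limit of local approximations is Lindenstrauss's compactness argument [Lindenstrauss66]. Heinrich and Mankiewicz [Heinrich-Mankiewicz82] and Sims and Yost [Sims-Yost89] showed that every separable subspace of $X$ lies in a separable subspace $Y$ admitting a linear norm-preserving extension operator $Y^*\to X^*$. Large families of such subspaces are constructed in [Candido-Cúth-Smetana23]. Section 3 is an elementary metric version of the Löwenheim–Skolem argument from model theory. Defining a rich family by an equality of infima is also standard; see [Fabian-Ioffe16] and the general scheme in [Fabian-Ioffe-Revalski22].

What we add is the observation that the local approximations can be made to respect the sublevel sets of $f$ and the graphs of the given operators. The extension operator then lifts Fréchet subgradients. None of the cited results is used in the proofs.

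## 2. Lifting of Fréchet subgradients along a net

The mappings $\pi_\alpha$ below need not be linear or continuous. The word *eventually* means "for all $\alpha$ beyond some index", and this index may depend on the vectors involved.

**Proposition 2.1.** *Let $Y$ be a subspace of a Banach space $X$. Let $(\pi_\alpha)$ be a net of mappings from $X$ to $Y$ such that, for all $y\in Y$ and $z,w\in X$,*

$$\pi_\alpha y\to y,\qquad \pi_\alpha(z+w)=\pi_\alpha z+\pi_\alpha w\ \text{ eventually},\qquad \limsup_\alpha\|\pi_\alpha z\|\le\|z\|. \tag{2.1}$$

*Then, after passing to a subnet, the formula*

$$\langle Ey^*,z\rangle:=\lim_\alpha\langle y^*,\pi_\alpha z\rangle,\qquad y^*\in Y^*,\ z\in X, \tag{2.2}$$

*defines a linear operator $E:Y^*\to X^*$ with $(Ey^*)|_Y=y^*$ and $\|Ey^*\|=\|y^*\|$. If moreover $f:X\to(-\infty,+\infty]$ satisfies*

$$\limsup_\alpha f(\pi_\alpha z)\le f(z)\qquad\text{for all }z\in X, \tag{2.3}$$

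*then $E\big(\partial_F(f|_Y)(x)\big)\subset\partial_Ff(x)$ for every $x\in Y$.*

*Proof.* The space $[-\infty,+\infty]^{Y^*\times X}$ is compact by Tychonoff's theorem. Hence we may pass to a subnet along which all the limits (2.2) exist. Conditions (2.1) and (2.3) are inherited by subnets.

By (2.1), the limit in (2.2) has absolute value at most $\|y^*\|\|z\|$, is additive in $z$, and equals $\langle y^*,z\rangle$ when $z\in Y$. So $Ey^*$ is additive and continuous, hence linear, and it extends $y^*$ with the same norm. Clearly $E$ is linear.

Now assume (2.3), and let $x\in Y$, $y^*\in\partial_F(f|_Y)(x)$ and $\varepsilon>0$. Choose $\delta>0$ such that

$$f(x+y)\ge f(x)+\langle y^*,y\rangle-\varepsilon\|y\|\qquad\text{for }y\in Y,\ \|y\|<\delta. \tag{2.4}$$

Fix $h\in X$ with $\|h\|<\delta$ and put $h_\alpha:=\pi_\alpha(x+h)-x\in Y$. Eventually $h_\alpha=\pi_\alpha h+(\pi_\alpha x-x)$, and $\pi_\alpha x-x\to0$. Therefore

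$$\limsup_\alpha\|h_\alpha\|\le\|h\|<\delta\qquad\text{and}\qquad\langle y^*,h_\alpha\rangle\to\langle Ey^*,h\rangle .$$

In particular, (2.4) eventually applies to $y=h_\alpha$. Using (2.3) at $z=x+h$, we get

$$f(x+h)\ge\limsup_\alpha f(x+h_\alpha)\ge f(x)+\langle Ey^*,h\rangle-\varepsilon\|h\|.$$

Thus $Ey^*\in\partial_Ff(x)$. $\square$

## 3. Rich families associated with the nets in Proposition 2.1

Apart from $\pi_\alpha y\to y$, the hypotheses of Proposition 2.1 say that certain sets are eventually preserved: the graph of addition, the open balls about the origin, and the strict sublevel sets of $f$. The nature of these sets is irrelevant, so we treat them all alike. A *relation* on $Z$ is an arbitrary subset of $Z^r$ for some $r\in\mathbb N$.

**Proposition 3.1.** *Let $\mathcal C$ be a countable family of relations on a Banach space $Z$. There is a rich family $\mathcal R\subset\mathcal S(Z)$ such that each $V\in\mathcal R$ admits a net of mappings $\pi_\alpha:Z\to V$ with the following properties:*

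(a) *$\pi_\alpha v\to v$ for every $v\in V$;*

(b) *if $(z_1,\dots,z_r)\in C\in\mathcal C$, then $(\pi_\alpha z_1,\dots,\pi_\alpha z_r)\in C$ eventually.*

*Proof.* Call $p=(n,J,D)$ a *pattern* if $n\in\mathbb N$, $J\subset\{1,\dots,n\}$, and $D$ is the set of all $w\in Z^n$ satisfying some finite list of conditions of the form

$$(w_{j_1},\dots,w_{j_r})\in C,\qquad\text{where } C\in\mathcal C,\quad j_1,\dots,j_r\in\{1,\dots,n\}. \tag{3.1}$$

There are only countably many patterns. For a pattern $p$ and a subspace $W$ of $Z$, consider the distance function

$$d_{p,W}(v):=\inf\Big\{\sum_{j\in J}\|v_j-w_j\|:\ w\in D\cap W^n\Big\},\qquad v\in Z^n.$$

It is either Lipschitz or identically $+\infty$, so it is continuous in both cases. It does not increase when $W$ is enlarged.

For $V,W\in\mathcal S(Z)$, write $V\prec W$ if $V\subset W$ and $d_{p,W}=d_{p,Z}$ on $V^n$ for every pattern $p=(n,J,D)$. Define

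$$\mathcal R:=\{V\in\mathcal S(Z):\ V\prec V\}.$$

Its richness follows from two observations.

(A) *For each $V\in\mathcal S(Z)$ there is $W\in\mathcal S(Z)$ with $V\prec W$.* For each pattern with $D\ne\emptyset$ and each $v$ in a countable dense subset of $V^n$, choose a minimizing sequence in $D$ for $d_{p,Z}(v)$. Let $W$ be the closed span of $V$ and the countably many coordinates of the chosen points. Then $d_{p,W}=d_{p,Z}$ on that dense subset, and hence on $V^n$. If $D=\emptyset$, both functions are $+\infty$.

(B) *If $V_1\prec V_2\prec\cdots$, then $V:=\overline{\bigcup_lV_l}$ belongs to $\mathcal R$.* Indeed, on $V_l^n$ we have

$$d_{p,Z}\le d_{p,V}\le d_{p,V_{l+1}}=d_{p,Z},$$

and $\bigcup_lV_l^n$ is dense in $V^n$.

Iterating (A) and then applying (B) shows that $\mathcal R$ is cofinal. Every increasing sequence in $\mathcal R$ satisfies $V_l\prec V_{l+1}$, so (B) also shows that $\mathcal R$ is $\sigma$-complete.

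It remains to construct the net for a given $V\in\mathcal R$. The indices are the triples $\alpha=(F,\mathcal C_0,m)$, where $F\subset Z$ is finite and non-empty, $\mathcal C_0\subset\mathcal C$ is finite, and $m\in\mathbb N$. They are directed by inclusion in the first two entries and by size in the third.

Given $\alpha$, list the elements of $F$ without repetition as $z_1,\dots,z_n$. Put $J:=\{j:z_j\in V\}$. Let $D$ be defined by all those conditions (3.1), with $C\in\mathcal C_0$, that $(z_1,\dots,z_n)$ satisfies; there are finitely many. This gives a pattern $p=(n,J,D)$.

Define $v\in V^n$ by $v_j:=z_j$ for $j\in J$ and $v_j:=0$ otherwise. Since $(z_1,\dots,z_n)\in D$, we have $d_{p,Z}(v)=0$, and therefore $d_{p,V}(v)=0$. So there is $w\in D\cap V^n$ with $\|w_j-z_j\|<1/m$ for all $j\in J$. Set $\pi_\alpha z_j:=w_j$ for $j=1,\dots,n$, and $\pi_\alpha:=0$ outside $F$.

Then $\pi_\alpha$ moves each point of $F\cap V$ by less than $1/m$, which gives (a). It preserves each relation in $\mathcal C_0$ among the points of $F$, which gives (b). $\square$

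## 4. Main result

A *block* in $X\times X_1\times\dots\times X_k$ is a product $Y\times Y_1\times\dots\times Y_k$ of subspaces of the factors. When $A_i(Y_i)\subset Y$, we regard $A_i|_{Y_i}$ as an operator into $Y$.

**Theorem 4.1.** *Let $k\ge0$, let $X,X_1,\dots,X_k$ be Banach spaces, and let $A_i:X_i\to X$, $i=1,\dots,k$, be bounded linear operators. Let $\mathcal F$ be a countable family of functions from $X$ to $(-\infty,+\infty]$. Then there is a rich family $\mathcal R\subset\mathcal S(X\times X_1\times\dots\times X_k)$, consisting of blocks, with the following property. For each $Y\times Y_1\times\dots\times Y_k\in\mathcal R$ we have $A_i(Y_i)\subset Y$ for $i=1,\dots,k$, and there is a linear operator $E:Y^*\to X^*$ such that*

(i) *$(Ey^*)|_Y=y^*$ and $\|Ey^*\|=\|y^*\|$ for all $y^*\in Y^*$;*

(ii) *$\|A_i^*Ey^*\|=\|(A_i|_{Y_i})^*y^*\|$ for all $y^*\in Y^*$ and $i=1,\dots,k$;*

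(iii) *$E\big(\partial_F(f|_Y)(x)\big)\subset\partial_Ff(x)$ for all $f\in\mathcal F$ and $x\in Y$.*

*Proof.* Put $X_0:=X$, give $Z:=X_0\times\dots\times X_k$ the maximum norm, and identify each $X_i$ with the corresponding coordinate subspace of $Z$. Let $\mathcal C$ consist of the following countably many relations on $Z$:

- the graph of addition, $\{(z,w,z+w):z,w\in Z\}$;
- the sets $\{z\in Z:\|z\|<q\}$ and $\{z\in X:f(z)<q\}$, for $q\in\mathbb Q$ and $f\in\mathcal F$;
- the subspaces $X_0,\dots,X_k$ and the graphs $\{(u,A_iu):u\in X_i\}$, $i=1,\dots,k$.

Let $\mathcal R$ be the rich family given by Proposition 3.1. Fix $V\in\mathcal R$ with its net $(\pi_\alpha)$, and put $Y_i:=V\cap X_i$ and $Y:=Y_0$. By (a) and (b), the conditions (2.1) hold for all $y\in V$ and $z,w\in Z$, and (2.3) holds for each $f\in\mathcal F$. Moreover, for every $u\in X_i$, eventually

$$\pi_\alpha u\in Y_i\quad(0\le i\le k),\qquad \pi_\alpha A_iu=A_i\pi_\alpha u\quad(1\le i\le k). \tag{4.1}$$

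We first check that $V$ is a block. The closed subspace $Y_0\times\dots\times Y_k$ is contained in $V$. Conversely, write $v\in V$ as $u_0+\dots+u_k$ with $u_i\in X_i$. Eventually

$$\pi_\alpha v=\pi_\alpha u_0+\dots+\pi_\alpha u_k\in Y_0\times\dots\times Y_k,$$

and $\pi_\alpha v\to v$. Hence $V=Y_0\times\dots\times Y_k$. Similarly, for $i\ge1$ and $u\in Y_i$, (4.1) gives

$$A_iu=\lim_\alpha A_i\pi_\alpha u=\lim_\alpha\pi_\alpha A_iu\in Y.$$

Let $P:Z\to X$ be the coordinate projection. The mappings $P\pi_\alpha|_X$ send $X$ into $Y$. By (4.1), they eventually agree with $\pi_\alpha$ at each point of $X$, so they satisfy the hypotheses of Proposition 2.1 for every $f\in\mathcal F$. That proposition provides a subnet and an operator $E$ satisfying (2.2), (i) and (iii).

Finally, for $i\ge1$ and $u\in X_i$, (2.2) and (4.1) yield

$$\langle A_i^*Ey^*,u\rangle=\lim_\alpha\langle y^*,A_i\pi_\alpha u\rangle\le\|(A_i|_{Y_i})^*y^*\|\,\limsup_\alpha\|\pi_\alpha u\|\le\|(A_i|_{Y_i})^*y^*\|\,\|u\|.$$

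This is the inequality "$\le$" in (ii). The reverse inequality holds because $A_i^*Ey^*$ extends $(A_i|_{Y_i})^*y^*$. $\square$

The theorem of Fabian and Ioffe follows at once. The family obtained does not even depend on the constants $c,\varepsilon_i,\rho_i$.

**Corollary 4.2** ([Fabian-Ioffe16, Theorem 4.1]). *Let $X,X_1,\dots,X_k$ and $A_1,\dots,A_k$ be as above, and let $f:X\to(-\infty,+\infty]$ be proper. Let $c\ge0$, and let $\varepsilon_i>0$ and $\rho_i\ge0$ for $i=1,\dots,k$. There is a rich family of blocks in $X\times X_1\times\dots\times X_k$ each of whose members $Y\times Y_1\times\dots\times Y_k$ satisfies $A_i(Y_i)\subset Y$ for all $i$ and has the following property. If $x\in Y$ and some $y^*\in\partial_F(f|_Y)(x)$ satisfies*

$$\|y^*\|\le c,\qquad\big|\,\|(A_i|_{Y_i})^*y^*\|-\rho_i\big|<\varepsilon_i\quad(i=1,\dots,k),$$

*then some $x^*\in\partial_Ff(x)$ satisfies*

$$\|x^*\|\le c,\qquad\big|\,\|A_i^*x^*\|-\rho_i\big|<\varepsilon_i\quad(i=1,\dots,k).$$

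*Proof.* Apply Theorem 4.1 with $\mathcal F:=\{f\}$ and take $x^*:=Ey^*$. $\square$

The linearity of $E$ gives an exact form of the reduction used for fuzzy sum rules (compare [Fabian-Ioffe16, Corollary 4.7]). For Asplund spaces, the identity (4.2) below is due to Cúth and Fabian [Cúth-Fabian16].

**Corollary 4.3.** *Let $X$ be a Banach space and let $f_1,\dots,f_m:X\to(-\infty,+\infty]$. There is a rich family $\mathcal R\subset\mathcal S(X)$ such that, for every $Y\in\mathcal R$,*

$$\partial_F(f_j|_Y)(x)=\{x^*|_Y:\ x^*\in\partial_Ff_j(x)\},\qquad x\in Y,\ j=1,\dots,m. \tag{4.2}$$

*Moreover, if $x_j\in Y$ and $y_j^*\in\partial_F(f_j|_Y)(x_j)$ for $j=1,\dots,m$, then the $y_j^*$ have extensions $x_j^*\in\partial_Ff_j(x_j)$ such that*

$$\Big\|\sum_jt_jx_j^*\Big\|=\Big\|\sum_jt_jy_j^*\Big\|\qquad\text{for all }t_1,\dots,t_m\in\mathbb R.$$

*Proof.* Apply Theorem 4.1 with $k:=0$ and $\mathcal F:=\{f_1,\dots,f_m\}$, and put $x_j^*:=Ey_j^*$. This proves the last assertion and the inclusion "$\subset$" in (4.2). The other inclusion follows from the definition of $\partial_F$. $\square$
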